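# Optimal Off-Policy Evaluation from a Realizable Occupancy Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in discounted Markov decision processes when the only modeling assumption is that the occupancy ratio of the target policy lies in a known class $\mathcal W$. For ratios bounded by $C$, effective horizon $H$, and $n$ independent transitions, we prove that the minimax error for the normalized value is of order
$$\min\Big\{1,\ \sqrt{CH/n}+CH\log|\mathcal W|/n\Big\},$$
with no logarithmic gap. The size of the class therefore enters only at order $1/n$. The estimator needs neither Bellman completeness nor a model of the value function, while the lower bound holds even if the value function is known to be one of two candidates. The method builds a control variate by online forecasting and then selects the ratio with the smallest weighted flow discrepancy. We also prove an oracle inequality for misspecified classes. Finally, we attain the nonparametric efficiency bound when $\log|\mathcal W|=o(\sqrt n)$, and for infinite classes with entropy exponent below two, with no condition on the value function.

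## 1 Introduction

Estimating the value of a policy from data that it did not generate is a basic task in offline reinforcement learning. In a discounted problem with effective horizon $H=1/(1-\gamma)$, the normalized value has two representations,
$$J=\mathbb E_{X_0\sim\nu}[q_0(X_0)]=\mathbb E[w_0(X)R].$$
Here $q_0$ is the action-value function, and $w_0$ is the ratio of the policy's occupancy measure to the data distribution. In large state spaces, these functions are modeled by classes $\mathcal Q$ and $\mathcal W$.

Two families of methods use such classes. Minimax methods assume $q_0\in\mathcal Q$ and $w_0\in\mathcal W$. For ratios bounded by $C$, their standard error bound has order $CH\sqrt{\log(|\mathcal W||\mathcal Q|)/n}$ (Uehara et al., 2020; Jiang and Huang, 2020). Doubly robust methods remove the class sizes from the leading term, provided that the product of the errors in $w_0$ and $q_0$ is $o(n^{-1/2})$ (Kallus and Uehara, 2022). Rates for these functions were obtained under Bellman completeness (Uehara et al., 2021), and more recently without it (van der Laan and Kallus, 2025, 2026).

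These results leave the optimal error undetermined. To our knowledge, every existing bound for general classes that improves on the ratio's own estimation error, $\sqrt{\log|\mathcal W|/n}$, also relies on a model of the value function. We show that such a model is unnecessary, and that having one does not improve the minimax rate.

We start from the bias of the doubly robust estimator, $H\,\mathbb E[(\hat w-w_0)\delta_{\hat q}]$, where $\delta_{\hat q}$ is the temporal-difference error of $\hat q$. The bias is small whenever $\delta_{\hat q}$ is nearly orthogonal to differences of members of $\mathcal W$, even if $\hat q$ is far from $q_0$. Three obstacles remain. First, there is no class in which to search for such a $\hat q$, so we construct it by online forecasting. Second, orthogonality does not limit the variance of $\delta_{\hat q}$, so we also calibrate the forecasts. Third, bounding the bias through $\|\hat w-w_0\|$ loses a factor $\sqrt H$. We recover this factor by weighting the flow equation with the second moment of the forecasts.

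We obtain four results.

- **Upper bound.** If $w_0\in\mathcal W$, then $O\big(CH(\epsilon^{-2}+\epsilon^{-1}\log|\mathcal W|)\big)$ transitions suffice for accuracy $\epsilon$ with constant probability (Corollary 3.5).
- **Lower bound.** This is optimal in $\epsilon$, $C$, $H$, and $|\mathcal W|$ simultaneously, even given a realizable value class of size two (Theorem 4.1).
- **Misspecification.** The estimator satisfies a finite-sample expansion around the efficient influence function, with neither class assumed realizable (Theorem 3.4).
- **Inference.** Efficient confidence intervals exist under a complexity condition on the ratio alone (Corollary 3.6).

Section 2 defines the model. Section 3 constructs the estimator and states its guarantees, and Section 4 gives the minimax rate. All proofs are in the appendix.

### 1.1 Related Work

**Occupancy-ratio methods.** Liu et al. (2018) and Nachum et al. (2019) estimate $w_0$ by testing the flow equation against a critic class. Under realizability assumptions, Huang and Jiang (2022) estimate the functions $w_0$ and $q_0$ at rate $n^{-1/4}$. The closest work is that of van der Laan and Kallus, who avoid completeness by weighting fitted Q-evaluation with the occupancy ratio (2025) and by fitting the ratio itself (2026). The observation that a realizable ratio can replace completeness is therefore not ours. Our contribution is the optimal error for $J$.

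**Doubly robust estimation.** The estimating function we use is due to Tang et al. (2020) and Kallus and Uehara (2022), and the latter derive the efficiency bound. In one-step problems, a model for a single nuisance can suffice for root-$n$ inference (Hirano et al., 2003; Hirshberg and Wager, 2021; Wang and Shah, 2024). In particular, Wang and Shah allow an arbitrary outcome regression when the propensity follows a sparse logistic model. In our problem, the control variate also appears in its own regression target.

**Forecasting and selection.** Our first stage is defensive forecasting (Vovk et al., 2005) with the product update of Cesa-Bianchi et al. (2007). Its goal is a temporal-difference version of multiaccuracy (Hébert-Johnson et al., 2018; Gupta et al., 2022), a property that Kim et al. (2022) use for covariate shift. Our second stage compares candidates through an antisymmetric statistic, as in $\rho$-estimation (Baraud et al., 2017). The analysis adapts the total-variance argument of Azar et al. (2013) and the Dirichlet-form view of temporal differences (Ollivier, 2018; Liu and Olshevsky, 2021). Its multipliers resemble those in weighted energy estimates (Alinhac, 2001).

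**Lower bounds.** Foster et al. (2022) show that coverage and a realizable value class do not suffice for offline learning. We use their device of a hidden reachable set together with an unobserved state. We modify it to control the number of candidate ratios and to obtain the exact dependence on $C$ and $H$.

## 2 Preliminaries

**Problem formulation.** Let $\mathcal X$ be a standard Borel space of state–action pairs. The target policy $\pi$, the initial distribution $\nu$ on $\mathcal X$, and the discount $\gamma\in[0,1)$ are known. Put $\kappa=1-\gamma$ and $H=1/\kappa$.

We observe $n=2m$ independent transitions $(X,R,S^+)$. The pair $X$ has an unknown law $\mu$, and the reward $R\in[0,1]$ and next state $S^+$ come from an unknown kernel. We append $A^+\sim\pi(\cdot\mid S^+)$ to each transition and write $X^+=(S^+,A^+)$. For a trajectory $(X_j,R_j)_{j\geqslant0}$ of $\pi$, define
$$q_0(x)=\kappa\sum_{j\geqslant0}\gamma^j\,\mathbb E[R_j\mid X_0=x],\qquad d=\kappa\sum_{j\geqslant0}\gamma^j\,\mathbb P_\nu(X_j\in\cdot),\qquad J=\nu(q_0),$$
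where $\nu(f)=\int f\,d\nu$. Both $q_0$ and $J$ take values in $[0,1]$.

**Assumption 2.1 (Coverage and classes).** The measure $d$ has a density $w_0\leqslant C$ with respect to $\mu$, where $C$ is known. We are given finite nonempty classes $\mathcal W$ and $\mathcal Q$ of measurable functions from $\mathcal X$ to $[0,C]$ and $[0,1]$, respectively.

This assumption is in force throughout. The class $\mathcal Q$ serves only to sharpen the bounds, and $\mathcal Q=\{0\}$ is allowed.

**Flow and Bellman equations.** Inside expectations, $f$ means $f(X)$ and $f^+$ means $f(X^+)$. Let
$$\nabla f=f-\gamma f^+,\qquad \delta_q=\kappa R-\nabla q,\qquad b_q=\mathbb E[\delta_q\mid X].$$
The Bellman equation is $b_{q_0}=0$. The flow equation states that
$$\mathbb E[w_0\nabla f]=\kappa\,\nu(f)\quad\text{for every bounded }f.\tag{1}$$
Since $J=\mathbb E[w_0R]$, it follows that
$$J=\nu(q)+H\,\mathbb E[w_0\delta_q]\quad\text{for every bounded }q.\tag{2}$$
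Let $\bar\delta_q=\mathbb E[\delta_q\mid X,R,S^+]$, which can be computed because $\pi$ is known. In the unrestricted model, the efficient influence function and the efficiency bound are (Kallus and Uehara, 2022)
$$\psi=Hw_0\bar\delta_{q_0},\qquad \sigma^2=\mathbb E[\psi^2].$$

**Notation.** We write $\|f\|_d^2=\mathbb E[w_0f^2]$. The symbol $\mathbb E$ integrates a fresh transition with fitted functions held fixed, and $\mathbb E_n$ is the sample average. The letter $c$ and the relations $\lesssim,\asymp$ involve universal constants only. For a confidence level $\xi\in(0,1)$, set $t=\log(e/\xi)$.

Fix any comparator $w^\circ\in\mathcal W$, let $\eta^2=\mathbb E[(\sqrt{w^\circ}-\sqrt{w_0})^2]$, and define
$$\Delta_W=\frac{CH(\log|\mathcal W|+t)}{n}+H\eta^2,\qquad
\Delta_Q=\min\Big\{1,\ H^2\min_{q\in\mathcal Q}\|b_q\|_d^2+\frac{CH\log|\mathcal Q|}{n}\Big\}.$$
If $w_0\in\mathcal W$, we take $w^\circ=w_0$, so $\eta=0$. The estimator depends on neither $w^\circ$ nor $\xi$.

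## 3 Evaluation by Balancing and Flow Discrepancy

We split the sample into two folds of size $m$. The first fold produces a control variate. The second selects a ratio and evaluates the doubly robust formula. We then exchange the folds.

### 3.1 Balancing Temporal-Difference Errors

A *test* is a measurable function $g:\mathcal X\times[0,1]\to[-\tfrac12,\tfrac12]$ that is affine in its second argument. Consider a finite list of tests with positive prior weights $p_g$ that sum to at most one.

**Algorithm 1 (Online balancing).** Set $K_0(g)=p_g$. For $i=1,\ldots,m$:

1. Form $G_i(x,y)=\sum_gK_{i-1}(g)\,g(x,y)$.
2. Set $q_i(x)=0$ if $G_i(x,0)\leqslant0$. Otherwise, set $q_i(x)=1$ if $G_i(x,1)\geqslant0$. In the remaining case, let $q_i(x)$ be the root of $G_i(x,\cdot)$.
3. Read transition $i$ and compute $Z_i(g)=g(X_i,q_i(X_i))\,\{\kappa R_i+\gamma q_i(X_i^+)-q_i(X_i)\}$.
4. Update $K_i(g)=K_{i-1}(g)\{1+Z_i(g)\}$.

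Return $\hat q=m^{-1}\sum_iq_i$ and $\hat\phi=2-m^{-1}\sum_iq_i^2$.

Let $\mathbf q$ be drawn uniformly from $q_1,\ldots,q_m$, and put $\boldsymbol\delta=\delta_{\mathbf q}$. We write $\bar{\mathbb E}$ for expectation over this draw and an independent fresh transition.

**Theorem 3.1 (Balancing guarantee).** *With probability at least $1-\xi$, every test satisfies*
$$\bar{\mathbb E}[g(X,\mathbf q)\boldsymbol\delta]\leqslant2\,\bar{\mathbb E}[g(X,\mathbf q)^2\boldsymbol\delta^2]+\frac{2\log(1/p_g)+t}{m}.$$

The reason is that the target $\kappa R+\gamma q_i(X^+)$ always lies in $[0,1]$. Step 2 can therefore neutralize the current mixture of tests at each $x$ separately, without knowledge of the transition kernel. Each $q_i$ is fixed before transition $i$ is read, so its complexity does not enter the bound.

### 3.2 The Control Variate

For an ordered pair $w,w'\in\mathcal W$, define
$$s=\frac{w+w'}2,\qquad v=\frac{w-w'}{w+w'}\in[-1,1],$$
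with $0/0=0$, so that $w-w'=2sv$. Let $\lambda=2^{-14}$. Our tests are $\lambda/C$ times the functions
$$\text{(i) } sv,\qquad\text{(ii) }-sv^2y,\qquad\text{(iii) }-wy,\qquad\text{(iv) } w(12+q^2)(q-y),$$
for $w,w'\in\mathcal W$ and $q\in\mathcal Q$. Each test of types (i)–(iii) has prior weight $1/(9|\mathcal W|^2)$. Each test of type (iv) has weight $1/(3|\mathcal W||\mathcal Q|)$. The total weight is at most $2/3$.

Type (i) controls the bias. Type (ii) controls the variance where two ratios disagree, and type (iii) controls the total variance. Type (iv) draws the forecasts toward a good member of $\mathcal Q$, if one exists.

**Proposition 3.2.** *With probability at least $1-\xi$,*
$$H\,\mathbb E[w_0(\delta_{\hat q}-\delta_{q_0})^2]+\|\hat q-q_0\|_d^2\lesssim\Delta_W+\Delta_Q.$$

### 3.3 Selecting the Occupancy Ratio

Let $\mathbb E_m$ be the average over the second fold. The empirical residual of (1) is $\hat B_w(f)=\mathbb E_m[w\nabla f]-\kappa\nu(f)$. For each ordered pair, set
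$$f_{w,w'}=\hat\phi\,(v-v^2/2),\qquad T(w,w')=\hat B_w(f_{w,w'})-\hat B_{w'}(f_{w',w}).$$
We choose the candidate with the smallest discrepancy:
$$\hat w\in\arg\min_{w\in\mathcal W}\ \max_{w'\in\mathcal W}T(w,w').$$

**Proposition 3.3.** *With probability at least $1-\xi$,*
$$\mathbb E[(\sqrt{\hat w}-\sqrt{w_0})^2]\lesssim\Delta_W,\qquad H\,\big|\mathbb E[(\hat w-w^\circ)\delta_{\hat q}]\big|\lesssim\Delta_W.$$

The ratio has error of order $\sqrt{\Delta_W}$, but it contributes a bias of order only $\Delta_W$. The multiplier $\hat\phi$ makes the comparison most sensitive where the forecasts have large temporal-difference errors. These are the places where an error in the ratio matters for $J$.

### 3.4 Application to Doubly Robust Evaluation

Define
$$\hat J_1=\nu(\hat q)+H\,\mathbb E_m[\hat w\bar\delta_{\hat q}],\qquad\hat\sigma_1^2=H^2\,\mathbb E_m[\hat w^2\bar\delta_{\hat q}^2].$$
Exchanging the folds gives $\hat J_2$ and $\hat\sigma_2^2$. Let $\hat J=(\hat J_1+\hat J_2)/2$ and $\hat\sigma^2=(\hat\sigma_1^2+\hat\sigma_2^2)/2$.

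**Theorem 3.4 (Oracle expansion).** *For each $w^\circ\in\mathcal W$, with probability at least $1-\xi$,*
$$|\hat J-J-\mathbb E_n\psi|\lesssim\Delta_W+\Big(\sqrt{\frac{CHt}{n}}+\eta\sqrt H\Big)\sqrt{\Delta_Q},$$
*and* $\{\hat\sigma-(\mathbb E_n\psi^2)^{1/2}\}^2\lesssim CH(\Delta_W+\Delta_Q)$.

The usual product bound would contain $\sqrt{\Delta_W\Delta_Q}$. Here $\log|\mathcal W|$ does not appear in the factor that multiplies $\sqrt{\Delta_Q}$. The bound thus remains sharp when $\Delta_Q=1$, that is, when nothing is known about $q_0$.

**Corollary 3.5 (Realizable ratio).** *If $w_0\in\mathcal W$, then for any $\mathcal Q$, with probability at least $1-\xi$,*
$$|\hat J-J|\lesssim\sqrt{\frac{CHt}n}+\frac{CH(\log|\mathcal W|+t)}n.$$
*If also $q_0\in\mathcal Q$, then with the same probability,*
$$|\hat J-J|\leqslant\sigma\sqrt{\frac{2\log(4/\xi)}n}+c\,\frac{CH\big(\log|\mathcal W|+t+\sqrt{t\log|\mathcal Q|}\big)}n.$$

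Both bounds also hold if only $\eta^2\leqslant1/n$. They therefore apply to an infinite ratio class through a sup-norm cover of radius $1/n$.

For inference, a universal choice of $\mathcal Q$ is enough. Fix a countable algebra that generates the Borel sets of $\mathcal X$. Enumerate its simple functions with rational values in $[0,1]$, and let $\mathcal Q_n$ contain the first $n$.

**Corollary 3.6 (Efficient inference).** *Fix a model with $w_0\leqslant C$ and $\sigma>0$, and use $\mathcal Q=\mathcal Q_n$. Suppose that one of the following holds.*

*(a) The ratio classes $\mathcal W_n$ contain $w_0$, and $\log|\mathcal W_n|=o(\sqrt n)$.*

*(b) The ratio $w_0$ lies in a known class of $[0,C]$-valued functions that contains $\epsilon$-nets of log-cardinality $O(\epsilon^{-\alpha})$ in the metric $\|\sqrt w-\sqrt{w'}\|_\infty$, for some $\alpha\in(0,2)$. In this case, run the estimator on a net, with the additional tests of Appendix C.*

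*Then $\hat J-J=\mathbb E_n\psi+o_p(n^{-1/2})$ and $\sqrt n(\hat J-J)/\hat\sigma\rightsquigarrow N(0,1)$.*

Part (b) covers ratios on a cube that are bounded away from zero and lie in a Hölder ball of smoothness greater than half the dimension. The value function need only be measurable.

## 4 The Minimax Rate

Let $\epsilon^*(n,C,\gamma,N)$ be the infimum of all $\epsilon$ with the following property. For every $\mathcal X,\pi,\nu$ and every class $\mathcal W$ of at most $N$ functions with values in $[0,C]$, some estimator has error at most $\epsilon$ with probability at least $3/4$ in every model with $w_0\in\mathcal W$.

**Theorem 4.1.** *For $\gamma\geqslant1/2$, $C\geqslant2$, and $N\geqslant2$,*
$$\epsilon^*(n,C,\gamma,N)\asymp\min\Big\{1,\ \sqrt{\frac{CH}n}+\frac{CH\log N}n\Big\}.$$
*The lower bound holds on finite state spaces, even if the estimator is also given a class of two functions that contains $q_0$.*

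For fixed $C$ and $\gamma$, uniform root-$n$ estimation is therefore possible exactly when $\log N=O(\sqrt n)$. The two nuisances play different roles when completeness is not assumed. A small ratio class compensates for an unrestricted value function, whereas a value class of size two does not compensate for a large ratio class.

## 5 Conclusion

With a realizable occupancy ratio, the sample complexity of off-policy evaluation is $\Theta\big(CH(\epsilon^{-2}+\epsilon^{-1}\log|\mathcal W|)\big)$ for $\epsilon$ below a universal constant. A value model can reduce the variance on a given instance, but it does not change this worst-case order. Our analysis assumes independent transitions and does not optimize constants. The estimator enumerates pairs of candidate ratios. An oracle-efficient implementation and an extension to a single trajectory remain open.

## A Proof of the Balancing Guarantee

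*Proof of Theorem 3.1.* In each case of Step 2, we have $G_i(x,q_i(x))\{y-q_i(x)\}\leqslant0$ for all $y\in[0,1]$. Taking $x=X_i$ and $y=\kappa R_i+\gamma q_i(X_i^+)$ gives $\sum_gK_{i-1}(g)Z_i(g)\leqslant0$. Hence $\sum_gK_i(g)$ is nonincreasing in $i$. All weights stay positive because $|Z_i(g)|\leqslant1/2$. Thus $K_m(g)\leqslant1$, which means
$$\sum_{i}\log\{1+Z_i(g)\}\leqslant\log(1/p_g).$$

Fix $g$, and let $\mathbb E_{i-1}$ condition on the first $i-1$ transitions. For $z\geqslant-1/2$, we have $(1+z)^{-1}\leqslant1-z+2z^2$. Therefore
$$\mathbb E_{i-1}[(1+Z_i)^{-1}]\leqslant\exp(-\mathbb E_{i-1}[Z_i-2Z_i^2]),$$
and $\prod_i(1+Z_i)^{-1}\exp(\mathbb E_{i-1}[Z_i-2Z_i^2])$ has expectation at most one. By Markov's inequality, outside an event of probability $p_ge^{-t}$,
$$\sum_i\mathbb E_{i-1}[Z_i-2Z_i^2]\leqslant\sum_i\log(1+Z_i)+\log(1/p_g)+t\leqslant2\log(1/p_g)+t.$$
Since $q_i$ depends only on earlier transitions, the left side equals $m\,\bar{\mathbb E}[g\boldsymbol\delta-2g^2\boldsymbol\delta^2]$. A union bound over $g$ completes the proof. ∎

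## B Proofs for the Control Variate and the Ratio

Write $a=\kappa\Delta_W=C(\log|\mathcal W|+t)/n+\eta^2$, and define the pointwise energy
$$\Gamma(f)=\gamma(f-f^+)^2+\kappa f^2.$$
When we intersect a fixed number of events, we divide $\xi$ by that number. This changes $t$ by at most a constant factor. We use Bernstein's inequality in the following form: if $|U|\leqslant M$, then with probability at least $1-2e^{-\ell}$,
$$|(\mathbb E_m-\mathbb E)U|\leqslant\sqrt{2\ell\,\mathbb E[U^2]/m}+2M\ell/m.$$

**Lemma B.1 (Pointwise relations).** *For bounded $f,\phi$ and for $q:\mathcal X\to[0,1]$,*
$$(\nabla f)^2\leqslant\Gamma(f),\qquad2f\nabla f=\Gamma(f)+\nabla(f^2),\tag{3}$$
$$-\nabla(q^2)\geqslant\delta_q^2+2q\delta_q-\kappa,\qquad|q^2-(q^+)^2|\leqslant2|\delta_q|+2\kappa,\tag{4}$$
$$2\phi f\nabla f-\nabla(\phi f^2)=\phi\,\Gamma(f)+\gamma(\phi^+-\phi)(f^+)^2,\tag{5}$$
$$2f\nabla(\phi f)-\nabla(\phi f^2)=f^2\nabla\phi+\gamma\phi^+(f-f^+)^2.\tag{6}$$

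*Proof.* The equalities follow by expansion. The inequality in (3) is Jensen's inequality applied to $\nabla f=\gamma(f-f^+)+\kappa f$. Similarly,
$$(q+\delta_q)^2=(\kappa R+\gamma q^+)^2\leqslant\kappa+\gamma(q^+)^2,$$
which is the first part of (4). The second part follows from $\delta_q=q^+-q+\kappa(R-q^+)$. ∎

**Lemma B.2 (Change of weight).** *If $|Z|\leqslant M$ and $w$ is either $w_0$ or $w^\circ$, then*
$$|\mathbb E[(w^\circ-w_0)Z]|\leqslant2\eta\sqrt{\mathbb E[wZ^2]}+M\eta^2,\qquad\mathbb E[w^\circ Z^2]\leqslant2\mathbb E[w_0Z^2]+2M^2\eta^2.$$
*The same bounds hold for $\bar{\mathbb E}$.*

*Proof.* Put $h=\sqrt{w^\circ}-\sqrt{w_0}$. Then $w^\circ-w_0=2h\sqrt{w_0}+h^2=2h\sqrt{w^\circ}-h^2$, and Cauchy–Schwarz gives the first bound. The second follows from $w^\circ\leqslant2w_0+2h^2$. ∎

From now on we work on the event of Theorem 3.1. Each test in Section 3.2 has the form $(\lambda/C)\,\omega(x)k(x,y)$, where $\omega$ is $s$ or $w$ and $|k|\leqslant13$. Put $Z=k(X,\mathbf q)\boldsymbol\delta$. Since $\omega^2\leqslant C\omega$, the theorem gives
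$$\bar{\mathbb E}[\omega Z]\leqslant2\lambda\,\bar{\mathbb E}[\omega Z^2]+ca'.\tag{7}$$
Here $a'=a$ for types (i)–(iii), and $a'=a+C\log|\mathcal Q|/n$ for type (iv). When $\omega=w^\circ$, Lemma B.2 and the inequality $2\eta\sqrt z\leqslant\lambda z+\eta^2/\lambda$ turn (7) into
$$\bar{\mathbb E}[w_0Z]\leqslant5\lambda\,\bar{\mathbb E}[w_0Z^2]+ca'.\tag{8}$$

### B.1 The control variate

*Proof of Proposition 3.2.* We treat the two terms in the minimum that defines $\Delta_Q$ separately.

*Total variance.* By (4), (1), and $\mathbb E w_0=1$, every $q:\mathcal X\to[0,1]$ satisfies
$$\mathbb E[w_0\delta_q^2]\leqslant\kappa-2\,\mathbb E[w_0q\delta_q].\tag{9}$$
For $q=q_0$ the last expectation vanishes. Hence
$$\mathbb E[w_0\delta_{q_0}^2]\leqslant\kappa,\qquad\sigma^2\leqslant CH.\tag{10}$$
Now average (9) over $\mathbf q$ and apply (8) to the test of type (iii). This gives $\bar{\mathbb E}[w_0\boldsymbol\delta^2]\leqslant\kappa+10\lambda\bar{\mathbb E}[w_0\boldsymbol\delta^2]+ca$. The map $q\mapsto\delta_q$ is affine, so Jensen's inequality yields $\mathbb E[w_0\delta_{\hat q}^2]\lesssim\kappa+a$. Together with (10) and $\|\hat q-q_0\|_d\leqslant1$, this proves the proposition when $\Delta_Q=1$.

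*Comparison with $\mathcal Q$.* Fix $q\in\mathcal Q$, and set
$$u=\mathbf q-q,\qquad D=u^+-u,\qquad\phi=12+q^2.$$
For the test of type (iv), $Z=-\phi u\boldsymbol\delta=\phi u\nabla u-\phi u\delta_q$. By (5),
$$2\phi u\nabla u-\nabla(\phi u^2)=\phi\,\Gamma(u)+\gamma(\phi^+-\phi)u^2+\gamma(\phi^+-\phi)(2uD+D^2).$$
The first term on the right is at least $12\Gamma(u)$. For the second term, (4) gives
$$\gamma(\phi^+-\phi)\geqslant-\nabla(q^2)\geqslant\delta_q^2+2q\delta_q-\kappa.$$
Since $|\phi^+-\phi|\leqslant\min\{1,2|\delta_q|+2\kappa\}$, the third term has absolute value at most
$$4\gamma|u\delta_qD|+4\gamma\kappa|uD|+\gamma D^2\leqslant\tfrac12u^2\delta_q^2+2\kappa u^2+11\gamma D^2.$$
Combining these bounds,
$$2Z\geqslant\nabla(\phi u^2)+\Gamma(u)+\tfrac12u^2\delta_q^2+2u(uq-\phi)\delta_q.$$

Multiply by $w_0$ and apply $\bar{\mathbb E}$. The first term on the right has nonnegative expectation by (1). In the last term, conditioning on $X$ and $\mathbf q$ replaces $\delta_q$ by $b_q$, and
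$$|2u(uq-\phi)b_q|\leqslant28|ub_q|\leqslant\tfrac12\kappa u^2+392Hb_q^2.$$
With $S=\bar{\mathbb E}[w_0\{\Gamma(u)+u^2\delta_q^2\}]$, we obtain
$$2\bar{\mathbb E}[w_0Z]\geqslant S/2-392H\|b_q\|_d^2.$$
On the other hand, $|u|\leqslant1$ and (3) give $Z^2\leqslant338\{\Gamma(u)+u^2\delta_q^2\}$. By (8),
$$2\bar{\mathbb E}[w_0Z]\leqslant3380\lambda S+ca'\leqslant S/4+ca'.$$
Therefore $S\lesssim a'+H\|b_q\|_d^2$. Convexity of $\Gamma$ gives $\mathbb E[w_0\Gamma(\hat q-q)]\leqslant S$.

It remains to compare $q$ with $q_0$. For $f=q-q_0$, we have $\mathbb E[\nabla f\mid X]=-b_q$. By (3) and (1),
$$\mathbb E[w_0\Gamma(f)]\leqslant2\,\mathbb E[w_0f\nabla f]\leqslant2\|f\|_d\|b_q\|_d\leqslant2\sqrt{H\,\mathbb E[w_0\Gamma(f)]}\ \|b_q\|_d.$$
Thus $\mathbb E[w_0\Gamma(f)]\leqslant4H\|b_q\|_d^2$, and so
$$H\,\mathbb E[w_0\Gamma(\hat q-q_0)]\lesssim\Delta_W+\frac{CH\log|\mathcal Q|}n+H^2\|b_q\|_d^2.$$
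The energy $\Gamma(\hat q-q_0)$ dominates both $(\delta_{\hat q}-\delta_{q_0})^2$ and $\kappa(\hat q-q_0)^2$. Minimizing over $q$ completes the proof. ∎

### B.2 The occupancy ratio

Let $B_w(f)=\mathbb E[w\nabla f]-\kappa\nu(f)$. By (1), this equals $\mathbb E[(w-w_0)\nabla f]$. Define
$$V(w,w')=\mathbb E[s\,\Gamma(v)]+\bar{\mathbb E}[sv^2\boldsymbol\delta^2].$$
The next lemma shows that $V$ controls both the signal and the noise of a comparison.

**Lemma B.3.** *For all $w,w'\in\mathcal W$,*
$$B_w(f_{w,w'})+B_{w'}(f_{w',w})\geqslant\tfrac12V(w,w')-ca.$$
*Moreover, both $f=f_{w,w'}$ and $f=f_{w',w}$ satisfy $|\nabla f|\leqslant6$ and $\mathbb E[s(\nabla f)^2]\lesssim V(w,w')$.*

*Proof.* The two functions are $\hat\phi(\pm v-v^2/2)$, and $1\leqslant\hat\phi\leqslant2$. Their sum is $-\hat\phi v^2$, so the terms involving $\nu$ contribute $\kappa\nu(\hat\phi v^2)\geqslant0$. By (6),
$$w\nabla f_{w,w'}+w'\nabla f_{w',w}=s\{2v\nabla(\hat\phi v)-\nabla(\hat\phi v^2)\}=s\{v^2\nabla\hat\phi+\gamma\hat\phi^+(v-v^+)^2\}.$$
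Since $\nabla1=\kappa$, (4) gives $\nabla\hat\phi\geqslant\kappa+m^{-1}\sum_i(\delta_{q_i}^2+2q_i\delta_{q_i})$. The sum of the two residuals is therefore at least $V(w,w')+2\bar{\mathbb E}[sv^2\mathbf q\boldsymbol\delta]$. For the test of type (ii), (7) gives
$$-\bar{\mathbb E}[sv^2\mathbf q\boldsymbol\delta]\leqslant2\lambda V(w,w')+ca.$$
This proves the first claim.

Write $f=\hat\phi h$ with $h=\pm v-v^2/2$. Then $|h|\leqslant\frac32|v|$ and $|h-h^+|\leqslant2|v-v^+|$. In particular, $|f|\leqslant3$ and $|\nabla f|\leqslant6$. Also,
$$\nabla f=h\nabla\hat\phi+\gamma\hat\phi^+(h-h^+),\qquad|\nabla\hat\phi|\leqslant5\kappa+\frac2m\sum_i|\delta_{q_i}|,$$
where the inequality uses (4). Hence $(\nabla f)^2\lesssim\Gamma(v)+v^2m^{-1}\sum_i\delta_{q_i}^2$. Multiply by $s$ and take expectations. ∎

*Proof of Proposition 3.3.* Condition on the first fold, and write $V_w=V(w,w^\circ)$. Lemmas B.2 and B.3, together with $w^\circ\leqslant2s$, give $|B_{w^\circ}(f_{w^\circ,w})|\lesssim\eta\sqrt{V_w}+\eta^2$. Since $\eta^2\leqslant a$, the mean of $T(w,w^\circ)$ satisfies
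$$\{B_w(f_{w,w^\circ})+B_{w^\circ}(f_{w^\circ,w})\}-2B_{w^\circ}(f_{w^\circ,w})\geqslant V_w/3-ca.$$
Up to a deterministic shift, $T(w,w^\circ)$ is the empirical mean of $w\nabla f_{w,w^\circ}-w^\circ\nabla f_{w^\circ,w}$. This variable is bounded by $12C$ and has second moment at most $cCV_w$. Bernstein's inequality and a union bound show that, with probability at least $1-\xi$,
$$T(w,w^\circ)\geqslant V_w/3-ca-c\sqrt{aV_w}\geqslant V_w/4-ca\quad\text{for all }w\in\mathcal W.$$
Because $T$ is antisymmetric, this also gives $\max_{w'}T(w^\circ,w')\leqslant ca$. By the definition of $\hat w$,
$$V_{\hat w}/4-ca\leqslant T(\hat w,w^\circ)\leqslant\max_{w'}T(\hat w,w')\leqslant\max_{w'}T(w^\circ,w')\leqslant ca.$$
We conclude that
$$V(\hat w,w^\circ)\lesssim a.\tag{11}$$

For the pair $(\hat w,w^\circ)$, we have $(\sqrt{\hat w}-\sqrt{w^\circ})^2\leqslant2sv^2\leqslant2Hs\,\Gamma(v)$. The first claim follows from (11) and the triangle inequality. For the second, apply (7) to the tests of type (i) for both orders of the pair:
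$$|\mathbb E[(\hat w-w^\circ)\delta_{\hat q}]|=2|\bar{\mathbb E}[sv\boldsymbol\delta]|\leqslant4\lambda V(\hat w,w^\circ)+ca\lesssim a.\qquad∎$$

## C Proofs for Doubly Robust Evaluation

*Proof of Theorem 3.4.* We analyze $\hat J_1$ conditionally on the first fold. Define
$$U_1(w)=(w-w^\circ)\bar\delta_{\hat q},\qquad U_2=(w^\circ-w_0)\bar\delta_{\hat q},\qquad U_3=w_0(\bar\delta_{\hat q}-\bar\delta_{q_0}).$$
By (2) and the Bellman equation,
$$\kappa(\hat J_1-J-\mathbb E_m\psi)=\mathbb E_mU_1(\hat w)+\mathbb E_mU_2+(\mathbb E_m-\mathbb E)U_3.$$
All three variables are bounded by $2C$. Replacing $\delta$ by $\bar\delta$ preserves their means and cannot increase their second moments. Using Proposition 3.2 for $U_3$, we get
$$\mathbb E[U_1(w)^2]\leqslant4CV(w,w^\circ),\qquad\mathbb E[U_2^2]\leqslant4C\eta^2,\qquad\mathbb E[U_3^2]\lesssim C\kappa(\Delta_W+\Delta_Q).\tag{12}$$

Apply Bernstein's inequality to $U_1(w)$ with a union bound over $\mathcal W$. By (11) and Proposition 3.3, $|\mathbb E_mU_1(\hat w)|\lesssim a$. The functions $U_2$ and $U_3$ do not depend on the second fold, so they need no union bound:
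$$|(\mathbb E_m-\mathbb E)U_2|\lesssim a,\qquad|(\mathbb E_m-\mathbb E)U_3|\lesssim\sqrt{C\kappa t(\Delta_W+\Delta_Q)/n}+a.$$
Since $CHt/n\leqslant\Delta_W$, these bounds give
$$|\hat J_1-J-\mathbb E_m\psi|\leqslant H\,|\mathbb E[(w^\circ-w_0)\delta_{\hat q}]|+c\Delta_W+c\sqrt{CHt\Delta_Q/n}.\tag{13}$$
By the Bellman equation, we may replace $\delta_{\hat q}$ by $\delta_{\hat q}-\delta_{q_0}$ in the first term. Lemma B.2 and Proposition 3.2 then bound that term by
$$c\eta\sqrt{H(\Delta_W+\Delta_Q)}+cH\eta^2\lesssim\eta\sqrt{H\Delta_Q}+\Delta_W.$$
Averaging over the two folds proves the expansion.

For each variable $U$ in (12), Bernstein's inequality applied to $U^2$ gives $\mathbb E_mU^2\lesssim\mathbb EU^2+Ca$, uniformly over $w$. Since $H\hat w\bar\delta_{\hat q}-\psi=H\{U_1(\hat w)+U_2+U_3\}$, it follows that
$$\mathbb E_m[(H\hat w\bar\delta_{\hat q}-\psi)^2]\lesssim CH(\Delta_W+\Delta_Q).$$
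The triangle inequality in the empirical norm of the full sample gives the bound for $\hat\sigma$. ∎

*Proof of Corollary 3.5.* Since $\mathbb E\psi=0$ and $|\psi|\leqslant CH$, with probability at least $1-\xi/2$,
$$|\mathbb E_n\psi|\leqslant\sigma\sqrt{2\log(4/\xi)/n}+cCHt/n.$$
Combine this with Theorem 3.4 at level $\xi/2$. The first claim uses $\Delta_Q\leqslant1$ and (10). The second uses $\Delta_Q\leqslant CH\log|\mathcal Q|/n$. Because $C,t\geqslant1$, allowing $\eta^2\leqslant1/n$ changes only the constants. ∎

*Proof of Corollary 3.6.* By (1), $\gamma\,\mathbb E[w_0(f^+)^2]\leqslant\|f\|_d^2$, so $\|b_q\|_d\leqslant2\|q-q_0\|_d$. The enumerated simple functions approximate $q_0$ arbitrarily well in $L_2(d)$, and $\log|\mathcal Q_n|\leqslant\log n$. Hence $\Delta_Q\to0$.

In case (a), $\Delta_W=o(n^{-1/2})$ for each fixed $\xi$. Theorem 3.4 gives the expansion.

In case (b), fix $\xi$. The constants below may depend on $\xi$, $C$, $\gamma$, and the class. Let $\epsilon_j=2^{-j}n^{-1/(2+\alpha)}$, and let $j_*$ be the first index with $\epsilon_{j_*}\leqslant\epsilon_0^2$. Choose $\epsilon_j$-nets $\mathcal N_j$ inside the class for $0\leqslant j\leqslant j_*$, and take $\mathcal W=\mathcal N_0$.

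For $j\geqslant1$, assign to each $w\in\mathcal N_j$ a nearest element $w^-\in\mathcal N_{j-1}$. Then $\|w-w^-\|_\infty\leqslant M_j:=4\sqrt C\epsilon_j$. Add to Algorithm 1 the tests
$$\pm\lambda_j\frac{w-w^-}{M_j},\qquad\lambda_j=\tfrac12\min\Big\{1,\sqrt{\epsilon_j^{-\alpha}/n}\Big\},$$
each with prior weight $2^{-j}/(6|\mathcal N_j|)$. Their total weight is at most $1/3$, so all earlier proofs remain valid. If $\epsilon_j^{-\alpha}\leqslant n$, Theorem 3.1 gives
$$|\mathbb E[(w-w^-)\delta_{\hat q}]|\leqslant M_j\Big\{2\lambda_j+\frac{O(\epsilon_j^{-\alpha})}{n\lambda_j}\Big\}=O(\epsilon_j^{1-\alpha/2}n^{-1/2}).$$
Otherwise, the trivial bound $M_j$ gives the same conclusion.

Start from an element of $\mathcal N_{j_*}$ nearest to $w_0$, and follow these links to $w^\circ\in\mathcal N_0$. Then $\eta\leqslant3\epsilon_0$ and $\Delta_W=O(\epsilon_0^2)$. Since $\alpha<2$, summing along the chain gives
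$$|\mathbb E[(w^\circ-w_0)\delta_{\hat q}]|=O(\epsilon_0^{1-\alpha/2}n^{-1/2}+\epsilon_{j_*})=O(\epsilon_0^2)=o(n^{-1/2}).$$
Substitution into (13), for both folds, proves the expansion.

In both cases, Theorem 3.4 and the law of large numbers give $\hat\sigma\to\sigma$ in probability. The central limit theorem completes the proof. ∎

## D Proof of the Minimax Rate

*Proof of Theorem 4.1.* The upper bound is Corollary 3.5 with $\xi=1/4$, after clipping $\hat J$ to $[0,1]$.

For the lower bound, we construct two mixtures of sample laws, with values $J_+$ and $J_-$. Each will have $\chi^2$-divergence at most $1/16$ from a common reference law. Their total variation distance is then at most $1/4$. Consequently, every estimator errs by at least $|J_+-J_-|/2$ with probability at least $3/8$ in some model.

All models have one action and start at a state $\mathsf o$. There are four absorbing states $\mathsf g,\mathsf b,\mathsf z,\mathsf i$. The reward is one at $\mathsf g$ and, unless stated otherwise, zero elsewhere. Each nonabsorbing state *jumps* with probability $\tau=\kappa/\gamma\leqslant\min\{1,2/H\}$ and otherwise stays in place. Since $\gamma\tau=\kappa$, its value is half the mean value of its jump destination. Likewise, $d(\mathsf o)=1/2$.

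*The term $CH\log N/n$.* Let $L=\lfloor N/2\rfloor$, add a layer of nonabsorbing states $\{-1,1\}^L$, and set
$$\theta=\min\Big\{1,\frac{CH\log(1+L/16)}{2n}\Big\}.$$
Models are indexed by $k\leqslant L$ and a sign. With probability $\theta$, a jump from $\mathsf o$ goes to a uniform point of $\{x:x_k=1\}$. Otherwise it goes to $\mathsf b$. A jump from a layer state $x$ goes to $(\mathsf g,\mathsf b,\mathsf z)$ with probabilities
$$\tfrac13(1+x_k,\ 1,\ 1-x_k)\ \text{ in model }(k,+),\qquad\tfrac13(1,\ 1+x_k,\ 1-x_k)\ \text{ in model }(k,-).$$
The reward at $\mathsf z$ is one for the sign $+$ and zero for the sign $-$.

Every layer state has value $1/3$ under the sign $+$ and $1/6$ under the sign $-$. Thus $q_0$ depends only on the sign, and $J_+-J_-=\theta/12$.

Let $\mu$ give mass $1/(2C)$ to each of $\mathsf o,\mathsf g,\mathsf b$, spread mass $\theta/(2C)$ uniformly over the layer, and put the remainder on $\mathsf i$. The policy never reaches $\mathsf z$ or $\mathsf i$. Its occupancy of the layer is $\theta/4$, uniform on $\{x_k=1\}$. Hence $w_0=C\,\mathbf 1\{x_k=1\}$ on the layer. Each of $\mathsf o,\mathsf g,\mathsf b$ has occupancy at most $1/2$, so $w_0\leqslant C$ there as well. The ratios of all these models form a class of size at most $2L\leqslant N$.

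Define a reference law $P_*$ for one transition by making entries into the layer uniform on the whole layer, and exits uniform on $\{\mathsf g,\mathsf b,\mathsf z\}$. The reward at $\mathsf z$ is never observed, because $\mu(\mathsf z)=0$.

For a fixed sign, model $k$ has likelihood ratio $1+x_kh$ with respect to $P_*$. Here $x$ is the layer state entered or exited. The variable $h\in\{-1,0,1\}$ depends only on the type of transition, and it vanishes unless the layer is entered or exited. Under $P_*$, the point $x$ is uniform given the type, so the variables $x_kh$ are centered and orthogonal. Moreover, $\mathbb E_*h^2\leqslant\tau\theta/C\leqslant2\theta/(CH)$. The uniform mixture over $k$ therefore satisfies
$$\chi^2\Big(\frac1L\sum_kP_{k,\pm}^{\otimes n},\,P_*^{\otimes n}\Big)=\frac{(1+\mathbb E_*h^2)^n-1}L\leqslant\frac{e^{2n\theta/(CH)}-1}L\leqslant\frac1{16}.$$
Since $\log(1+L/16)\gtrsim\log N$ for $N\geqslant2$, we obtain $\epsilon^*\geqslant\theta/24\gtrsim\min\{1,CH\log N/n\}$.

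*The term $\sqrt{CH/n}$.* Remove the layer and move its data mass to $\mathsf i$. Let a jump from $\mathsf o$ reach $\mathsf g$ with probability $1/2\pm\theta$ and $\mathsf b$ otherwise, where now $\theta^2=\min\{1/4,CH/(80n)\}$. There are two value functions and two ratios, both ratios are bounded by $C$, and $J_+-J_-=\theta$.

Relative to the model with $\theta=0$, one transition has $\chi^2$-divergence $4\theta^2\tau/(2C)\leqslant1/(20n)$. The sample therefore has divergence at most $e^{1/20}-1<1/16$. Hence $\epsilon^*\geqslant\theta/2\gtrsim\min\{1,\sqrt{CH/n}\}$. Taking the larger of the two lower bounds completes the proof. ∎
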